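# A Tight 5/9 Threshold for Single-Pass Fair Maximum Coverage with Near-Linear Memory and Constantly Many Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fair maximum coverage in a stream. There are $n$ sets, each belonging to one of $l$ groups, and they arrive one at a time. The task is to choose a prescribed number of sets from each group, $k$ in total, whose union is as large as possible. The single-pass $(\frac12-\varepsilon)$ guarantee of Wang, Fabbri, and Mathioudakis assumes an unbounded buffer, which may hold the whole input. Without group quotas, polylogarithmically many bits per set suffice for a $(1-\varepsilon)$-approximation, given unlimited time. We show that quotas make this impossible. For every $\varepsilon>0$, all large $k$, and all $n$ from a large multiple of $k$ up to $2^{k^{\Theta(\varepsilon^2)}}$, a single-pass $(\frac59+\varepsilon)$-approximation needs $nk^{\Omega(\varepsilon^2)}$ bits. This holds with $O(\varepsilon^{-4})$ groups, no deletions, and unlimited time. Conversely, for every fixed $l$ and $\varepsilon$, we give a polynomial-time single-pass algorithm with $\tilde O(n)$ bits and expected ratio $\frac59-\varepsilon$. Thus $\frac59$ is the supremum of the ratios that near-linear memory can guarantee for every constant number of groups.

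**Keywords:** group fairness, maximum coverage, streaming algorithm, space lower bound

## 1 Introduction

Choosing a few nodes that reach a large part of a network is a basic step in influence analysis, web monitoring, and data summarization. It is usually modeled as *maximum coverage*: each item covers a set of elements, such as its followers, and we seek $k$ items that cover as many elements as possible. When the items are people, the selection may also have to include a prescribed number from each demographic group. These quotas form a partition matroid, so a $(1-\frac1e)$-approximation can be found offline in polynomial time [4].

Wang, Fabbri, and Mathioudakis [19] studied such quotas for monotone submodular functions in data streams, with coverage on large graphs as their first application. Their single-pass algorithm SP-FSM maintains threshold-based candidate solutions and a buffer of undecided items. After the stream, it completes the candidates greedily from the buffer. Its $(\frac12-\varepsilon)$ guarantee is stated for a buffer that may hold $\Theta(n)$ of the $n$ items. In the graph application, evaluating a buffered item requires its adjacency list, so the buffer can be as large as the graph.

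A natural remedy is to keep every item but compress it. Without quotas this works almost perfectly: one pass and $\tilde O(n)$ bits give a ratio of $1-\frac1e-\varepsilon$ in polynomial time, and $1-\varepsilon$ in unlimited time [2, 16]. With quotas, the known hardness results concern memory sublinear in $n$ or near-linear in $k$ [13, 14]. To our knowledge, no published bound excludes even a $(1-\varepsilon)$-approximation with $\tilde O(n)$ bits.

In this paper, we determine how far a compressed buffer can improve on the ratio $\frac12$ when the number of groups is an arbitrary constant. Our contributions are as follows.

- We prove that a single-pass $(\frac59+\varepsilon)$-approximation requires more than $nk^{\gamma}$ bits, where $\gamma=\Theta(\varepsilon^2)$. The bound holds for $k\ge C$ and $Ck\le n\le 2^{k^\gamma}$, where $C$ depends on $\varepsilon$, and applies to randomized algorithms with unlimited time. The instances have either $O(\varepsilon^{-4})$ groups with unequal quotas or $k$ groups with quota one. Since $\frac59<1-\frac1e$, near-linear memory cannot match the offline ratio. (Section 4)
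- We give a single-pass algorithm SP-FMC with expected ratio $\frac59-\varepsilon$ for arbitrary quotas. For fixed $l$ and $\varepsilon$, it uses $\tilde O(n)$ bits and polynomial time. Like SP-FSM, it consists of threshold-based candidates, a buffer, and greedy post-processing. (Section 5)

## 2 Related Work

The first relevant line of research is *streaming submodular maximization under matroid constraints*. Chakrabarti and Kale [5] obtained a single-pass ratio of $\frac14$, which Feldman et al. [11] improved to $0.3178$. Hajiaghayi, Mittal, and Monemizadeh [13] proved the latter optimal for $k\,\mathrm{polylog}(n)$ bits, even for coverage under a partition matroid with many parts. Huang et al. [14] achieved $\frac12-\varepsilon$ with $k^{O(k)}$ stored items, and showed that beating $\frac{k}{2k-1}$ requires $\Omega(n/k)$ stored items. Feldman et al. [12] proved that beating $\frac12$ takes $n/\mathrm{poly}(k)$ memory already under a cardinality constraint. El Halabi et al. [9] studied fairness with lower and upper quotas.

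The closest work concerns *maximum coverage in streams*. McGregor and Vu [16] and Bateni et al. [2] gave the $\tilde O(n)$-bit algorithms mentioned above, and Ene et al. [10] extended the polynomial-time guarantee to turnstile streams. Assadi [1] proved a lower bound of $\tilde\Omega(n/\varepsilon^2)$ for ratio $1-\varepsilon$. For group quotas, McGregor and Vu obtained $\frac1{l+1}-\varepsilon$ in one pass with $\tilde O(k)$ bits. They also observed that $\tilde O(nk)$ bits approximately preserve the value of every $k$-set, which gives $1-\varepsilon$ under any quotas. Our lower bound shows that a polynomial factor in $k$ is unavoidable here.

We use several earlier ideas. In our hard instance, later items avoid a region whose identity is revealed too late. This follows the hardness constructions in [12, 14] and the chained index problem of [6]. Our new ingredient is a hierarchy of set sizes inside each region, which hides the optimum even after the region is identified.

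In the algorithm, subsampling the universe and setting large items aside come from [16]. Scaled thresholds against linear costs appear in [15, 17], and the concave relaxation of coverage appears in [8]. The constant $\frac59$ is also the ratio of the *two-pass* algorithm of Norouzi-Fard et al. [18] for a cardinality constraint. In our algorithm, the compressed buffer plays the role of their second pass.

## 3 Problem Definition

Let $V$ be a set of $n$ items, partitioned into groups $V_1,\dots,V_l$ with quotas $1\le k_i\le|V_i|$, and let $k=\sum_i k_i$. Each item $v$ covers a subset $N(v)$ of a universe $U$ of size $m$. Write $N(S)=\bigcup_{v\in S}N(v)$ and $f(S)=|N(S)|$. A set $S$ is *fair* if $|S\cap V_i|=k_i$ for every $i$. The *fair maximum coverage* (FMC) problem asks for a fair set attaining
$$\mathtt{OPT}=\max\{f(S): S\text{ is fair}\}.$$
When $U=V$ and $N(v)$ is the out-neighborhood of $v$, this is the graph problem of [19].

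A single-pass algorithm knows $n$, $U$, and the quotas. Each item arrives once, with its identifier, its group, and its whole set $N(v)$. At the end, the algorithm outputs the identifiers of a fair set. Memory is measured in bits and includes everything retained about the sets. There is no external oracle for $f$; with one, storing all identifiers would make the problem offline. The notation $\tilde O$ hides powers of $\log(nm)$ and factors depending on $l$ and $\varepsilon$. For a function $\varphi$ on $U$, we write $\varphi(W)=\sum_{u\in W}\varphi(u)$.

Our algorithm uses two standard tools. The first is the distinct-elements sketch [7; 16, Theorem 10]. Each set can be summarized in $\mathrm{poly}(\frac1\varepsilon,\log\frac{nm}{\eta})$ bits so that, for any fixed $S$, the summaries estimate $f(S)$ within a factor $1\pm\varepsilon$ with probability at least $1-\eta$. The second is sampling with limited independence.

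**Lemma 1.** *Let $\mathcal F$ be a family of at most $D$ functions $\varphi:U\to[0,1]$ with $\varphi(U)\le Z$. Let $\eta\in(0,1)$, and let $t\ge\max\{4,\log_2(8D/\eta)\}$ be even. Suppose $W$ contains the elements of $U$ $t$-wise independently, each with probability $p\ge\min\{1,8t/(\eta^2Z)\}$. Then, with probability at least $1-\eta$, every $\varphi\in\mathcal F$ satisfies $|\varphi(W)/p-\varphi(U)|\le\eta Z$.*

*Proof.* Assume $p<1$. By [3], a sum of $t$-wise independent $[0,1]$ variables with mean $\mu$ deviates from $\mu$ by at least $\Delta$ with probability at most $8((t\mu+t^2)/\Delta^2)^{t/2}$. Here $\mu\le pZ$, $t\le pZ$, and $\Delta=\eta pZ$, so the probability is at most $8\cdot2^{-t}$. A union bound finishes the proof. ∎

We always take the least admissible $t$ and the least admissible $p$ that is a power of two. Then $pZ\le16t/\eta^2$, and $W$ is described by a hash function of $\tilde O(t)$ bits.

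## 4 Our Lower Bound

In this section, we construct a random stream on which near-linear memory cannot beat $\frac59$. We first describe the idea informally.

The stream consists of phases. Each phase presents many clusters of items, and a few of these are declared *live* after the phase ends. Later phases avoid the region of the live clusters. Items from the other clusters mostly overlap later regions, and spending a fraction $a$ of the quotas on them leaves about $\frac1{1+a}$ of the universe uncovered.

An algorithm may be able to identify the live clusters afterwards. However, the right small items in them can be recognized only from the fine detail of larger items, and there is too much detail to store for all clusters. Spending a fraction $\beta$ of the quotas on wrong live items leaves about $\frac1{1+\beta}$ uncovered. The two effects multiply, and $\frac1{(1+a)(1+\beta)}\ge\frac49$ when $a+\beta=1$.

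### 4.1 The Hard Instance

Fix $\varepsilon\in(0,\frac49)$ and set
$$\theta=\frac1{\lceil 8/\varepsilon\rceil},\qquad L=\theta^{-2},\qquad Q=L^3,\qquad \delta=\frac{\theta}{L^3},\qquad A=4^{1/\delta}.$$
The growing parameters are a prime $K\ge1/\delta$ and a positive integer $T$ with $TK\le2^K$.

**Clusters and pointers.** Take a complete $K$-ary tree with leaves at level $1$ and root at level $L$. Index the children of each node by the field $\mathbb F_K$. A leaf has $A$ *clusters*, labeled by *keys* $y\in[A]$. A node at level $j\ge2$ has $TK^{j-1}$ clusters, labeled by $[T]\times\mathbb F_K^{j-1}$.

A cluster at level $j\ge2$ has one *pointer* for each child $b$ of its node, leading to a cluster of that child.

- For $j\ge3$, the cluster $(t,c_1,\dots,c_{j-1})$ points to $(t,c_1,\dots,c_{j-3},c_{j-2}+bc_{j-1})$.
- For $j=2$, assign to the $TK$ labels words in $[A]^K$, any two of which agree in at most $\delta K$ positions. A cluster points to the key in position $b$ of its word.

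The words can be chosen greedily, since each choice excludes at most $2^KA^{(1-\delta)K}=A^K/2^K$ words. The pointers have the following properties.

- **(P1)** Two distinct clusters of a node point to the same cluster in at most $\delta K$ children. For $j\ge3$, this holds because distinct affine functions agree in at most one point.
- **(P2)** For $j\ge3$, each cluster of a child receives exactly $K$ pointers from its parent node.
- **(P3)** Exactly $TK^L$ pointers leave each level $j\ge2$.

**Random choices.** There are $L$ phases, all using this structure. In phase $i$, every pointer $e$ receives a uniform *secret* $X_i(e)\in[Q]$, and a uniform root cluster $\rho_i$ is drawn. All these choices are independent.

The clusters reachable from $\rho_i$, including $\rho_i$, are *live* in phase $i$. The others are *dead*. Each node has exactly one live cluster. Let $y_i(\lambda)$ be the key of the live cluster at leaf $\lambda$. For a non-root node $B$, let $z_i(B)$ be the secret on the pointer from the live cluster of its parent into $B$. For the root, put $z_i(B)=1$.

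**Universe.** Let $\Omega$ be a finite set whose uniform distribution carries the following mutually independent objects for all pairs $(i,y)\in[L]\times[A]$:

- an event $Y^{i,y}$ of probability $\theta$;
- a uniform *starting level* $\sigma^{i,y}\in[L]$;
- events $E^{i,y}_{j,q}$ of probability $\theta$, for $j\in[L]$ and $q\in[Q]$.

A product of copies of $[1/\theta]$ and $[L]$ will do, so $|\Omega|$ depends only on $\varepsilon$. The universe is $U=\{\text{leaves}\}\times\Omega$.

For $x\in[Q]^{j-1}$, let $F^{i,y}(j,q,x)$ be the event that
$$Y^{i,y}\text{ holds},\quad \sigma^{i,y}\le j,\quad E^{i,y}_{j,q}\text{ holds},\quad\text{and } E^{i,y}_{h,x_h}\text{ fails for all }\sigma^{i,y}\le h<j.$$
Its probability satisfies
$$\Pr[F^{i,y}(j,q,x)]=\frac\theta L\sum_{\sigma=1}^j\theta(1-\theta)^{j-\sigma}\le\frac\theta L.\tag{1}$$

**Items.** There is an item $(i,C,q)$ for every phase $i$, cluster $C$, and *option* $q\in[Q]$. It lies *above* the leaves in the subtree of the node of $C$, and it covers nothing at other leaves.

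Suppose $C$ is at level $j$ and the item lies above $\lambda$. Follow the pointers from $C$ down to $\lambda$. Let $y$ be the key reached, which we call the item's *key at* $\lambda$. For $h<j$, let $x_h$ be the phase-$i$ secret on the pointer used to enter level $h$. The item covers $(\lambda,\omega)$ exactly when
$$\omega\in F^{i,y}(j,q,x)\setminus\bigcup_{i'<i}Y^{i',y_{i'}(\lambda)}.\tag{2}$$

The items of phase $i$ and level $j$ form a group $V_{i,j}$ with quota $K^{L-j}$, the number of nodes at that level. The total quota and the number of items are
$$k_0=L\sum_{j=1}^LK^{L-j},\qquad n_0=LQK^{L-1}\big((L-1)T+A\big).$$
The phases arrive in increasing order, with a fixed order inside each phase.

An item is live or dead according to its cluster. The live item of phase $i$ at node $B$ with option $z_i(B)$ is *planted*. The planted items form a fair set, and they cover almost everything.

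**Lemma 2.** *For every outcome of the random choices, $\mathtt{OPT}\ge(1-2\theta)|U|$.*

*Proof.* Fix a leaf $\lambda$. Define the *region* of phase $i$ as
$$\Gamma_i=Y^{i,y_i(\lambda)}\setminus\bigcup_{i'<i}Y^{i',y_{i'}(\lambda)}.$$
The regions are disjoint. Their total probability is $1-(1-\theta)^L\ge1-\theta$, because $(1-\theta)^L\le1/(1+\theta L)\le\theta$.

Fix $i$, let $y=y_i(\lambda)$, and let $z_1,\dots,z_L$ be the planted options above $\lambda$. Every live item of this phase above $\lambda$ has key $y$ and uses $x_h=z_h$ in (2). A point of $\Gamma_i$ is therefore covered by the planted item at the first level $j\ge\sigma^{i,y}$ for which $E^{i,y}_{j,z_j}$ holds. The conditional probability that there is no such level is
$$\frac1L\sum_{\sigma=1}^L(1-\theta)^{L-\sigma+1}\le\frac1{\theta L}=\theta.$$
Hence at least a fraction $(1-\theta)^2\ge1-2\theta$ is covered at every leaf. ∎

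### 4.2 Hiding the Planted Items

We next show that a small memory finds few planted items. Let $S$ be the output of an algorithm that has at most $2^s$ memory states between arrivals. It may use unlimited time and has free access to its random bits.

**Lemma 3.** *For every phase $i$ and level $j<L$, the expected fraction of the planted items of $V_{i,j}$ that belong to $S$ is at most*
$$\frac1Q+\sqrt{\frac{s}{TK^L}}.$$

*Proof.* Fix the algorithm's random bits and the random choices of all other phases. Write $X=X_i$ and $\rho=\rho_i$, and let $M$ be the memory state after phase $i$. By (2), the items up to that point do not depend on $\rho$, so $M$ is a function of $X$. Later items depend on $\rho$ through the live keys, but not on $X$. Thus $S$ is a function of $(M,\rho)$.

Choose a uniform node $B$ at level $j$. Let $e$ be the pointer from the live cluster of its parent into $B$. By (P2), that live cluster is uniform among the clusters of the parent. By (P3), $e$ is then uniform among $TK^L$ pointers. The pair $(\rho,B)$ is independent of $(X,M)$, and the secrets are mutually independent. Summing over the pointers $e'$ that leave level $j+1$, we get
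$$I\big(X(e);M,\rho,B\big)=\frac1{TK^L}\sum_{e'}I\big(X(e');M\big)\le\frac{I(X;M)}{TK^L}\le\frac{s}{TK^L}.$$

Let $J\subseteq[Q]$ be the set of options that $S$ takes from the live cluster of $B$ in phase $i$. It is a function of $(M,\rho,B)$. Since the quota equals the number of nodes, $\mathbb E|J|\le1$. An independent uniform option would therefore lie in $J$ with probability at most $1/Q$. By Pinsker's inequality, replacing that option by $X(e)=z_i(B)$ raises the probability by at most $\sqrt{s/(TK^L)}$. ∎

Call a leaf $\lambda$ *spoiled* if $S$ contains an item above $\lambda$ that is either

- (a) dead, but whose key at $\lambda$ is the live key of its phase, or
- (b) planted and not at the root.

**Lemma 4.** *If $s\le TK^L/L^6$, then with probability at least $1-\theta$ the fraction of spoiled leaves is less than $3\theta$.*

*Proof.* Start at a dead cluster and follow pointers to a uniform leaf below it. By (P1), each step from a dead cluster reaches a live one with probability at most $\delta$. So a dead item has the live key on at most a fraction $L\delta$ of the leaves below it. The items that $S$ takes from one group lie above $K^{L-1}$ leaves in total, counted with multiplicity, and this is the number of leaves of the tree. As there are $L^2$ groups, case (a) spoils a fraction of at most $L^3\delta=\theta$.

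By Lemma 3, case (b) spoils an expected fraction of at most $L^2\cdot2/L^3=2\theta^2$. By Markov's inequality, this fraction reaches $2\theta$ with probability at most $\theta$. ∎

### 4.3 Coverage without the Planted Items

Now fix the instance and a fair set $S$. For a leaf $\lambda$, let $b_{i,j}(\lambda)$ be the number of live items of $S\cap V_{i,j}$ above $\lambda$. Let $a_i(\lambda)$ be the number of dead phase-$i$ items of $S$ above $\lambda$, divided by $L$. For nonnegative real arguments, define
$$g(b_i)=\frac1L\sum_{1\le\sigma\le j<L}\theta(1-\theta)^{j-\sigma+b_{i,\sigma}+\dots+b_{i,j}},$$
$$H(a,b)=\sum_{i=1}^L\theta(1-\theta)^{i-1+a_1+\dots+a_i}\,g(b_i).$$
The function $H$ takes values in $[0,1]$. It is convex, being a positive combination of exponentials of linear forms.

**Lemma 5.** *At an unspoiled leaf $\lambda$, the set $S$ leaves at least a fraction $H(a(\lambda),b(\lambda))$ of $\Omega$ uncovered.*

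*Proof.* Write $y_i=y_i(\lambda)$, and let $z_{i,h}$ be the planted option of phase $i$ at level $h$ above $\lambda$. For $1\le\sigma\le j<L$, let $D_{i,\sigma,j}$ be the part of the region $\Gamma_i$ on which $\sigma^{i,y_i}=\sigma$ and $j$ is the first level $h\ge\sigma$ for which $E^{i,y_i}_{h,z_{i,h}}$ holds. These events are disjoint, and
$$\Pr[D_{i,\sigma,j}]=\theta(1-\theta)^{i-1}\cdot\frac1L\cdot\theta(1-\theta)^{j-\sigma}.$$
Condition on one of them. By (2), no item of a phase after $i$ covers the point.

*Live items.* A live item of an earlier phase lies in an earlier region, so it misses the point. A live item of phase $i$ at a level below $\sigma$ or above $j$ misses it by the definition of $F$. A live item of $S$ in phase $i$ at a level $h\in[\sigma,j]$ has an option $q\ne z_{i,h}$, since $\lambda$ is unspoiled. It covers the point only if $E^{i,y_i}_{h,q}$ holds. These events are independent of each other and of the conditioning. Hence all live items of $S$ miss the point with probability $(1-\theta)^{b_{i,\sigma}+\dots+b_{i,j}}$.

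*Dead items.* Consider the $r$ dead items of $S$ above $\lambda$ with a given phase $i'\le i$ and a given key $y$ at $\lambda$. If $r>0$, then $y\ne y_{i'}$, since $\lambda$ is unspoiled. Their events $F$ all lie in $Y^{i',y}$, so by (1) their union has probability at most $\theta\min\{1,r/L\}$. Since $1-\theta u\ge(1-\theta)^u$ for $u\in[0,1]$, the union is avoided with probability at least $(1-\theta)^{r/L}$.

This union depends only on the objects of the pair $(i',y)$. It is therefore independent of the unions for other pairs, of the conditioning, and of the events for live items. So the dead items contribute a further factor of at least $(1-\theta)^{a_1+\dots+a_i}$. Summing over $(i,\sigma,j)$ gives $H$. ∎

The next lemma uses the random starting levels. They make the levels nearly symmetric, so that little is gained by taking live items at some levels and dead items at others.

**Lemma 6.** *For every fair set $S$, the average of $H(a(\lambda),b(\lambda))$ over all leaves is at least $\frac49-3\theta$.*

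*Proof.* By Jensen's inequality, it suffices to bound $H(\bar a,\bar b)$, where bars denote averages over the leaves. Put $\beta_i=\frac1L\sum_{j=1}^L\bar b_{i,j}$. On average, exactly one item of $S\cap V_{i,j}$ lies above a leaf. Hence $\bar a_i=1-\beta_i$ and $\beta_i\in[0,1]$.

We first bound $g(\bar b_i)$, grouping its terms by the length $d=j-\sigma+1$. For $d<L$, the sums of $\bar b_i$ over the $L$ cyclic intervals of length $d$ have mean $d\beta_i$. All but $d$ of these intervals occur in $g$. Jensen's inequality gives
$$\frac1L\sum_{\sigma=1}^{L-d}(1-\theta)^{\bar b_{i,\sigma}+\dots+\bar b_{i,\sigma+d-1}}\ge(1-\theta)^{d\beta_i}-\frac dL.$$
This also holds for $d\ge L$, where the sum is empty and the right side is nonpositive. Multiplying by $\theta(1-\theta)^{d-1}$ and summing over $d\ge1$ yields
$$g(\bar b_i)\ge\frac{\theta(1-\theta)^{\beta_i}}{1-(1-\theta)^{1+\beta_i}}-\frac1{\theta L}\ge\frac{1-\theta}{1+\beta_i}-\theta\ge\frac49(1-\theta)(2-\beta_i)-\theta.\tag{3}$$
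The second step uses Bernoulli's inequality, and the third uses $(1+\beta_i)(2-\beta_i)\le\frac94$.

Now let $e_0=0$ and $e_i=\sum_{i'\le i}(2-\beta_{i'})$, so that $H(\bar a,\bar b)=\sum_i\theta(1-\theta)^{e_i-1}g(\bar b_i)$. Since $1\le e_i-e_{i-1}\le2$, Bernoulli's inequality gives
$$\theta(2-\beta_i)(1-\theta)^{e_i-1}\ge(1-\theta)\left[(1-\theta)^{e_{i-1}}-(1-\theta)^{e_i}\right].$$
The right sides telescope, and $(1-\theta)^{e_L}\le(1-\theta)^L\le\theta$. Also, $\sum_i\theta(1-\theta)^{e_i-1}\le1$. Together with (3), this gives
$$H(\bar a,\bar b)\ge\tfrac49(1-\theta)^3-\theta\ge\tfrac49-3\theta.\qquad∎$$

We can now state the lower bound.

**Theorem 1.** *For every $\varepsilon\in(0,\frac49)$, there are $l=O(\varepsilon^{-4})$, $\gamma=\Theta(\varepsilon^2)$, and $C$ with the following property. Let $k\ge C$ and $Ck\le n\le2^{k^\gamma}$. Suppose a randomized single-pass algorithm returns a fair set of value at least $(\frac59+\varepsilon)\mathtt{OPT}$ with probability at least $\varepsilon$ on every FMC instance with $n$ items, $l$ groups, total quota $k$, and $m\le n$. Then it uses more than $nk^\gamma$ bits. The same holds for instances with $k$ groups of quota one.*

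*Proof.* Let $l=L^2+1$ and $\gamma=1/L$. The constants below depend on $\varepsilon$, and $C$ is taken sufficiently large. Choose the largest prime $K$ with $k_0<k$. By Bertrand's postulate, $K=\Theta(k^{1/(L-1)})$, so $K\ge\max\{k^\gamma,1/\delta\}$. Choose the largest integer $T$ with $n_0\le n/2$. Then $T\ge1$ and $T=\Theta(n/K^{L-1})$. Moreover,
$$TK\le n\le2^K,\qquad |U|=K^{L-1}|\Omega|\le n,\qquad TK^L/L^6=\Theta(nK)\ge nk^\gamma.$$
Add one group of $n-n_0$ items that cover nothing, with quota $k-k_0$.

Suppose the algorithm uses at most $nk^\gamma$ bits. By Lemma 4, with probability at least $1-\theta$ it spoils less than a fraction $3\theta$ of the leaves. In that case, Lemmas 5 and 6 and the bound $H\le1$ show that more than $(\frac49-6\theta)|U|$ elements are uncovered. Using $\varepsilon\ge8\theta$ and Lemma 2,
$$f(S)<\left(\tfrac59+6\theta\right)|U|\le\left(\tfrac59+\varepsilon\right)(1-2\theta)|U|\le\left(\tfrac59+\varepsilon\right)\mathtt{OPT}.$$
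So on some fixed instance the success probability is at most $\theta<\varepsilon$, a contradiction.

For the last claim, make the items of each phase and node a separate group, split the empty items into $k-k_0$ groups, and give every group quota one. The planted items still extend to a fair set. Every fair set is also fair for the original quotas, so the same proof applies. ∎

An expected ratio of $\frac59+2\varepsilon$ implies the success guarantee in Theorem 1, so the theorem also covers guarantees in expectation. Since $m\le n$, we may identify $U$ with a subset of $V$. Taking $n=\Theta(k)$ then gives an $\Omega(n^{1+\gamma})$ bound for directed graphs on $n$ nodes whose adjacency lists arrive one at a time.

## 5 Our Algorithm

In this section, we present SP-FMC, which matches Theorem 1 for every fixed number of groups. It spends half of each quota on a fractional solution whose coverage is recorded during the stream. This earns one third of $\mathtt{OPT}$. It spends the other half greedily on the compressed buffer, which earns one third of the remainder. The total is $\frac13+\frac13\cdot\frac23=\frac59$.

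Throughout, $1/\varepsilon\ge4$ is an even integer and $k_1\ge\dots\ge k_l$. We write $\mathrm{poly}$ for a fixed polynomial in $l$, $1/\varepsilon$, and $\log(nm)$.

### 5.1 Single-Pass Algorithm for a Small Optimum

We first assume that a number $G\le k\cdot\mathrm{poly}$ with $\mathtt{OPT}\le G\le8\,\mathtt{OPT}$ is given. Section 5.2 removes this assumption.

Fractional solutions consist of *tokens*, each standing for an $\varepsilon$ fraction of an item. For $c\in\mathbb R_{\ge0}^V$, let $c(V_i)=\sum_{v\in V_i}c_v$ and define
$$c[u]=\sum_{v:\,u\in N(v)}c_v,\qquad w_c(u)=(1-\varepsilon)^{c[u]},\qquad\Phi(c)=\sum_{u\in U}(1-w_c(u)).$$
Adding a token on $v$ raises $\Phi$ by $\varepsilon\,w_c(N(v))$.

The algorithm keeps a candidate $c^\tau$ for each vector of group thresholds in
$$\mathcal T=\left\{\Big(\frac{\varepsilon G r_i}{l k_i}\Big)_{i\in[l]}:\ r_i\in\mathbb Z_{\ge1},\ \sum_i r_i\le l+\frac l\varepsilon\right\}.$$
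There are $\binom{l+l/\varepsilon}{l}=O(1/\varepsilon)^l$ such vectors. The buffer uses independent samples $W_1,\dots,W_l\subseteq U$. The sample $W_j$ is drawn as in Lemma 1 with $Z=G/\varepsilon$, $\eta=\varepsilon^2/l$, and $D=2n^{k_j/(2\varepsilon)}$. Denote its rate by $p_j$.

> **Algorithm 1: SP-FMC, given $G$**
>
> *Stream processing*
>
> 1. Set $R=\varnothing$ and $c^\tau=0$ for all $\tau\in\mathcal T$.
> 2. For each arriving item $v\in V_i$, record its group and do the following.
>    - For each $\tau\in\mathcal T$: while $\Phi(c^\tau)<G$ and $w_{c^\tau}(N(v))\ge\tau_i$, add a token on $v$ to $c^\tau$.
>    - If $|N(v)\setminus N(R)|\ge G/(\varepsilon k_i)$, add $v$ to $R$. Otherwise, buffer $(N(v)\setminus N(R))\cap W_j$ for every $j\ge i$.
>
> *Post-processing*
>
> 3. Find a distribution $\mu$ on the candidates and the zero vector that maximizes $\mathbb E_\mu\Phi(c)$ subject to $\varepsilon\,\mathbb E_\mu c(V_i)\le k_i/2$ for all $i$.
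> 4. Set $w(u)=0$ for $u\in N(R)$, and $w(u)=\mathbb E_\mu w_c(u)$ otherwise. Set $d=0$.
> 5. For $j=1,\dots,l$, repeat $k_j/(2\varepsilon)$ times: choose $v\in V_j$ maximizing $w(N(v)\cap W_j)$, add a token on $v$ to $d$, and multiply $w$ by $1-\varepsilon$ on $N(v)$.
> 6. Let $x=\mathbb E_\mu c+d$ and $S=R$. For each $i$, make $k_i-|R\cap V_i|$ independent draws. Each draw adds $v\in V_i$ to $S$ with probability $\varepsilon x_v/k_i$, and adds nothing with the remaining probability. Complete $S$ arbitrarily to a fair set and return it.

The weights $w$ are maintained implicitly. Stage $j$ of Step 5 needs them only on $W_j$. At that time, all tokens of $d$ lie in groups $i\le j$, whose items were buffered on $W_j$ outside $N(R)$. So the required weights and scores can be computed from the stored data. Step 6 is well defined because $\varepsilon x(V_i)\le k_i$.

We first bound the resources used.

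**Lemma 7.** *At all times, $|R\cap V_i|\le\varepsilon k_i$ for every $i$. The expected peak memory is at most $s_0=(n+O(1/\varepsilon)^l\,k)\cdot\mathrm{poly}$ bits.*

*Proof.* If the first claim holds before an insertion, then $R$ is still within the quotas afterwards, so $f(R)\le\mathtt{OPT}\le G$. Each member from $V_i$ contributed at least $G/(\varepsilon k_i)$ new elements. Thus the claim continues to hold, and $N(R)$ has at most $G$ elements.

Every item covers at most $G$ elements, so each candidate has $\Phi\le2G$. It therefore touches at most $2G/\varepsilon$ elements. Each token gains at least $\varepsilon^2G/(lk)$, so the candidate has at most $2lk/\varepsilon^2$ tokens. We store its nonzero counts $c_v$ and $c[u]$. Weights are rational numbers of $k\cdot\mathrm{poly}$ bits and are computed from these counts when needed. Step 3 is a linear program with $l+1$ constraints besides nonnegativity, and can be solved by enumerating its bases.

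An item of $V_i$ buffers at most $p_jG/(\varepsilon k_i)$ elements of $W_j$ in expectation. We have $p_jG/\varepsilon\le k_j\cdot\mathrm{poly}$, and $k_j\le k_i$ for $j\ge i$. So the buffer takes $\mathrm{poly}$ bits per item in expectation. The hash functions take $k\cdot\mathrm{poly}$ bits. ∎

Next, we analyze the two halves of the solution. Let $O$ be an optimal fair set and $O_i=O\cap V_i$.

**Lemma 8.** *The distribution in Step 3 satisfies $\mathbb E_\mu\Phi(c)\ge(\mathtt{OPT}-\varepsilon G)/3$.*

*Proof.* Every candidate satisfies
$$\Phi(c^\tau)\ge\varepsilon\sum_i\tau_i\,c^\tau(V_i)\qquad\text{and}\qquad\Phi(c^\tau)\ge\mathtt{OPT}-\sum_i\tau_ik_i.\tag{4}$$
The first inequality sums the gains of its tokens. The second is immediate if $\Phi(c^\tau)\ge G$. Otherwise, every $v\in V_i$ ends with $w_{c^\tau}(N(v))<\tau_i$, and we use $\mathtt{OPT}\le\Phi(c^\tau)+w_{c^\tau}(N(O))$.

The linear program is feasible because it includes the zero vector. By duality, its value is
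$$\min_{\nu\ge0}\ \max_c\left[\Phi(c)+\sum_i\nu_i\Big(\frac{k_i}2-\varepsilon c(V_i)\Big)\right],$$
where $c$ ranges over the candidates and zero. Fix $\nu$. If $\sum_i\nu_ik_i\ge2G/3$, the zero vector gives at least $G/3\ge\mathtt{OPT}/3$.

Otherwise, round each $\frac32\nu_i$ up to a positive multiple $\tau_i$ of $\varepsilon G/(lk_i)$. Then $\tau\in\mathcal T$ and $\sum_i\tau_ik_i\le\frac32\sum_i\nu_ik_i+\varepsilon G$. By (4), the bracket at $c^\tau$ is at least
$$\Phi(c^\tau)-\frac23\Phi(c^\tau)+\frac13\Big(\sum_i\tau_ik_i-\varepsilon G\Big)\ge\frac{\mathtt{OPT}-\varepsilon G}3.\qquad∎$$

Let $w^0$ be the weights after Step 4, and let $w^j$ be the weights after stage $j$ of Step 5. Put $\Psi_j=\sum_u(1-w^j(u))$. Note that $\Psi_0\ge\mathbb E_\mu\Phi(c)$.

**Lemma 9.** *With probability at least $1-\varepsilon^2$, we have $\Psi_l\ge\frac59\mathtt{OPT}-2\varepsilon G$.*

*Proof.* Weights only decrease, and $|O_j|=k_j$. Thus each greedy token in stage $j$ lowers $w(W_j)$ by at least $\frac{\varepsilon}{k_j}w^j(N(O_j)\cap W_j)$. Summing over the stage gives
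$$(w^{j-1}-w^j)(W_j)\ge\tfrac12\,w^j(N(O_j)\cap W_j).\tag{5}$$

Condition on $W_1,\dots,W_{j-1}$. This fixes $w^{j-1}$ and leaves the distribution of $W_j$ unchanged. There are at most $n^{k_j/(2\varepsilon)}$ possible token sequences for stage $j$. Each determines two functions $U\to[0,1]$, namely $w^{j-1}-w^j$ and $w^j\mathbf 1_{N(O_j)}$.

Each item of $V_j$ covers fewer than $G/(\varepsilon k_j)$ elements outside $N(R)$, so the first function has total at most $G/(2\varepsilon)$. The second has total at most $G$. By Lemma 1, with probability at least $1-\varepsilon^2/l$, the sample estimates all these totals within $\varepsilon G/l$. In that case, (5) gives
$$\Psi_j-\Psi_{j-1}\ge\tfrac12\,w^j(N(O_j))-\frac{3\varepsilon G}{2l}.$$

Suppose this holds for every $j$. Summing, and using $w^j\ge w^l$ and $w^l(N(O))\ge\mathtt{OPT}-\Psi_l$, we obtain
$$\Psi_l-\Psi_0\ge\tfrac12(\mathtt{OPT}-\Psi_l)-\tfrac32\varepsilon G.$$
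Hence $\Psi_l\ge\frac13\mathtt{OPT}+\frac23\Psi_0-\varepsilon G$, and Lemma 8 completes the proof. ∎

**Lemma 10.** *Over the draws of Step 6, $\mathbb E f(S)\ge(1-\varepsilon)^2\Psi_l$.*

*Proof.* Elements of $N(R)$ are always covered. For any other $u$, convexity of the exponential gives $(1-\varepsilon)^{x[u]}\le w^l(u)$. By Lemma 7, group $i$ has at least $(1-\varepsilon)k_i$ draws. So $u$ is missed with probability at most
$$e^{-(1-\varepsilon)\varepsilon x[u]}\le\big((1-\varepsilon)^{x[u]}\big)^{(1-\varepsilon)^2}\le w^l(u)^{(1-\varepsilon)^2},$$
where we used $\ln\frac1{1-\varepsilon}\le\frac{\varepsilon}{1-\varepsilon}$. Finally, $1-w^\alpha\ge\alpha(1-w)$ for $w\in[0,1]$ and $\alpha\in(0,1]$. Summing over $u$ proves the claim. ∎

Since $G\le8\,\mathtt{OPT}$, Lemmas 9 and 10 show that Algorithm 1 has expected ratio $\frac59-O(\varepsilon)$.

### 5.2 SP-FMC on General Instances

We remove the assumption on $G$ by the subsampling method of [16]. For each $Z\in\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$, draw a sample $W_0$ as in Lemma 1 with $\eta=\varepsilon$ and $D=n^k$, and let $p$ be its rate. Run Algorithm 1 on the sets $N(v)\cap W_0$ with $G=2pZ$. This value satisfies $G\le k\cdot\mathrm{poly}$.

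All runs proceed in parallel. A run is stopped if it exceeds $s_0/\varepsilon$ bits or violates the bound on $R$ in Lemma 7, and it then returns an arbitrary fair set. We also keep a distinct-elements sketch of every item, using randomness independent of the runs. The final output is the returned set with the largest estimated coverage.

**Theorem 2.** *For every $\varepsilon>0$ and all quotas, SP-FMC, run with accuracy parameter $\Theta(\varepsilon)$, returns in one pass a fair set $S$ with $\mathbb E f(S)\ge(\frac59-\varepsilon)\mathtt{OPT}$. It uses*
$$\big(n+O(1/\varepsilon)^l\,k\big)\cdot\mathrm{poly}\big(l,1/\varepsilon,\log(nm)\big)$$
*bits. For fixed $l$ and $\varepsilon$, this is $\tilde O(n)$, and the running time is polynomial.*

*Proof.* Assume $\mathtt{OPT}>0$, and consider the run with $\mathtt{OPT}\le Z<2\,\mathtt{OPT}$. Let $f'$ and $\mathtt{OPT}'$ be its objective and optimum. Apply Lemma 1 to the indicators of $N(S)$ for all fair sets $S$. With probability at least $1-\varepsilon$, all of them satisfy $|f'(S)/p-f(S)|\le\varepsilon Z$. In that case $pZ/4\le\mathtt{OPT}'\le2pZ$, so $G$ meets the assumption of Section 5.1.

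If allowed to finish, this run returns a set with $\mathbb E f'(S)\ge(\frac59-O(\varepsilon))\mathtt{OPT}'$, and hence $\mathbb E f(S)\ge(\frac59-O(\varepsilon))\mathtt{OPT}$. By Lemma 7 and Markov's inequality, it is stopped with probability at most $\varepsilon$. We choose the sketch parameters so that all $O(\log m)$ final estimates are accurate within $1\pm\varepsilon$, except with probability $\varepsilon$. These errors cost $O(\varepsilon)\mathtt{OPT}$ in expectation, and rescaling $\varepsilon$ gives the stated ratio.

The memory bound follows from the cutoff on each run and the size of the sketches. For fixed $l$ and $\varepsilon$, each run has constantly many candidates and places $O(k)$ tokens, so the time is polynomial. ∎

**Remark.** For fixed $l$, the two quota rules highlighted in [19] are easier than general quotas. If $k_i=k/l$ or $k_i=k|V_i|/n$, the residual sets in Step 2 have total size at most $\sum_i|V_i|G/(\varepsilon k_i)=lnG/(\varepsilon k)=\tilde O(n)$. They can then be stored without further sampling. By Lemma 7, a random completion of $R$ can retain each optimal item with probability at least $1-\varepsilon$, so exhaustive search gives ratio $1-O(\varepsilon)$. With many groups, the last claim of Theorem 1 shows that equal representation is also subject to the $\frac59$ barrier.

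## 6 Conclusion

We studied single-pass fair maximum coverage when the algorithm may keep polylogarithmically many bits per item. We proved that any constant improvement on $\frac59$ costs a polynomial factor in $k$ of extra memory, already for a sufficiently large constant number of groups. We also showed that threshold-based candidates, a compressed buffer, and greedy post-processing achieve $\frac59-\varepsilon$ in expectation for every fixed number of groups. Our results do not determine the best ratio for a specific small number of groups, or whether $\frac59-\varepsilon$ is attainable with $\tilde O(n)$ bits and only polynomial dependence on $l$.
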